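# Changing the Rules While Playing the Game: Self-Amendment and Unbounded Model Building in Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The rules of a multi-agent system are often revised by the agents who play by them, and a revision may introduce any number of new states. We study such revisions on finite concurrent game models with perfect information and fixed sets of agents and actions. Our starting point is the Logic for ATL Model Building (LAMB). We add quantifiers over update sequences of any length that overwrite existing states only at listed names, and fixed points whose variables are read only at names given in the formula. Our main theorem translates this logic effectively into the fragment of LAMB that only redirects arrows. This refutes the conjecture that LAMB is more expressive than that fragment.

The same method shows that satisfiability and unbounded modification synthesis for LAMB are 2EXPTIME-complete. It also applies to *self-amending systems*: infinite games in which agents, at finitely many designated states, repeatedly enact such modifications subject to hybrid ATL conditions. Hybrid ATL model checking for these systems is 2EXPTIME-complete, and linear in the size of the initial model. Finally, unrestricted fixed-point variables make model checking undecidable, and quantifying over the location of a single update makes satisfiability undecidable.

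## 1 Introduction

Mechanism design looks for rules under which self-interested agents produce good outcomes. In practice the rules are inherited and can only be amended. Often there is no outside designer either. A parliament or a university senate changes its own procedures at meetings that those procedures convene, as do the players of Suber's game Nomic [23]. To verify such a multi-agent system (MAS), we must reason about modifications that are not yet written, have no size bound, and may follow one another forever.

Galimullin, Gladyshev, Mittelmann and Motamed [9] introduced a language for individual modifications. Their logic LAMB extends Alternating-time Temporal Logic (ATL) [1] with names for states and three updates: changing a proposition at a state, redirecting an arrow, and creating a state. A formula spells out its updates, so it describes only boundedly many. They leave open the satisfiability problem and the construction of repairs without a size bound. They also conjecture that LAMB is strictly more expressive than its arrow-only fragment ALAMB. Later logics let agents change edges during play [5], or grant and revoke actions [10], but keep the set of states fixed.

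On the *conceptual level*, we introduce a logic, QLAMB, for unboundedly many modifications of unbounded size. Its quantifier $\langle I\rangle\varphi$ says that some update sequence, overwriting no existing state except those named in $I$, makes $\varphi$ true. Its fixed points iterate such steps, provided that the recursion passes through states named in the formula. This suffices to describe self-amending systems.

On the *technical level*, we prove the following for fixed sets of agents and actions, taking at least two of each in the lower bounds.

1. Every QLAMB sentence is effectively equivalent to an ALAMB formula (Theorem 4.7). In particular, the conjecture of [9] is false.
2. For each goal and each set of writable names, one finite catalogue of repairs serves all repairable models (Corollary 4.8).
3. Satisfiability and unbounded modification synthesis for LAMB are 2EXPTIME-complete (Theorem 5.2). Satisfiability for QLAMB is decidable but not elementary (Proposition 5.4).
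4. Hybrid ATL model checking for self-amending systems is 2EXPTIME-complete (Theorem 5.3). Here amendments take place at finitely many designated states, under hybrid ATL conditions.
5. Two small extensions of QLAMB are undecidable (Theorem 5.5).

The upper bounds rest on one observation. An update at a listed state cannot affect what happens *between* visits to listed states. Finitely many facts about these excursions therefore summarise a model, and we can compute how arbitrary modifications act on the summaries. From [9] we use only the definitions.

## 2 Reasoning About Arbitrary Changes of Rules

### 2.1 Models

Fix finite non-empty sets $Agt$ of agents and $Act$ of actions, and let $D=Act^{Agt}$ be the set of action profiles. These sets are constants in all complexity bounds. Hardness and undecidability results assume at least two agents and two actions. Let $Prop$ and $Nom$ be disjoint countably infinite sets of propositions and nominals.

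**Definition 2.1 ([9]).** A *concurrent game model*, or *model*, is a tuple $M=\langle S,\tau,L\rangle$ with a finite non-empty set $S$, a function $\tau:S\times D\to S$, and a valuation $L:Prop\cup Nom\to 2^S$. Each nominal names at most one state, each state has a name, and only finitely many symbols have a non-empty value.

We write $M_s$ for a pointed model, and identify isomorphic pointed models. For $C\subseteq Agt$, let $Pre_C(X)$ be the set of states where $C$ has a joint action all of whose completions lead into $X$.

### 2.2 Logic for ATL Model Building

**Definition 2.2 ([9]).** The language LAMB is given by

$$\varphi::=p\mid\alpha\mid @_\alpha\varphi\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle C\rangle\!\rangle\mathsf X\varphi\mid\langle\!\langle C\rangle\!\rangle\varphi\,\mathsf O\,\varphi\mid[\pi]\varphi,$$
$$\pi::=p_\alpha:=\varphi\ \mid\ \alpha\xrightarrow{A}\beta\ \mid\ \mathsf{new}(\alpha),$$

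where $A\in D$, and $\mathsf O$ is until ($\mathsf U$) or weak until ($\mathsf W$). Hybrid ATL (HATL) is the fragment without updates. ALAMB is the fragment whose only updates are arrows.

Write $[\![\varphi]\!]$ for the set of states satisfying $\varphi$. The formula $@_\alpha\varphi$ holds if $\alpha$ names a state in $[\![\varphi]\!]$. The formula $\langle\!\langle C\rangle\!\rangle\mathsf X\psi$ defines $Pre_C([\![\psi]\!])$. As usual [1], $\langle\!\langle C\rangle\!\rangle\psi\,\mathsf O\,\chi$ defines the least (for $\mathsf U$) or greatest (for $\mathsf W$) fixed point of

$$X\mapsto[\![\chi]\!]\cup([\![\psi]\!]\cap Pre_C(X)).$$

Release, which is primitive in [9], is interdefinable with $\mathsf W$. Our algorithms share repeated subformulas, so the choice is immaterial. We use $\mathsf F$ and $\mathsf G$ as usual, and write $\mathsf A$ for $\langle\!\langle\emptyset\rangle\!\rangle$ and $\mathsf E$ for $\langle\!\langle Agt\rangle\!\rangle$.

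The formula $[\pi]\varphi$ holds if $\varphi$ holds at the same state after the update:

- $p_\alpha:=\chi$ gives $p$, at the state $\alpha$, the value that $\chi$ has at the current state;
- $\alpha\xrightarrow{A}\beta$ sends the $A$-arrow of $\alpha$ to $\beta$;
- $\mathsf{new}(\alpha)$ adds a state named $\alpha$, with self-loops and no true propositions.

The first two do nothing if a nominal $\alpha$ or $\beta$ that they address is undefined. The third does nothing if $\alpha$ is defined. An update is *constant* unless it is a substitution with a right-hand side other than $\top$ or $\bot$. Note that

$$[p_\alpha:=\chi]\psi\ \equiv\ (\chi\wedge[p_\alpha:=\top]\psi)\vee(\neg\chi\wedge[p_\alpha:=\bot]\psi).\tag{1}$$

### 2.3 Quantifiers and Fixed Points

**Definition 2.3.** Let $I$ be a finite set of nominals. A model $M'$ is an *$I$-modification* of $M$ if:

- it contains every state of $M$, with the same names;
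- every new state has exactly one name;
- every old state without a name in $I$ keeps its propositions and outgoing arrows.

These are exactly the results of finite update sequences that write only at states named in $I$ and at states they create. To obtain $M'$, create the new states, then set the propositions and arrows one at a time. Arrows may point to any state.

**Definition 2.4.** QLAMB extends LAMB by

$$\langle I\rangle\varphi\ \mid\ @_\alpha Z\ \mid\ \mu Z.\varphi\ \mid\ \nu Z.\varphi .$$

A bound variable occurs under an even number of negations from its binder, and right-hand sides of substitutions have no free variables. A *sentence* has no free variables.

We put $M_s\models\langle I\rangle\varphi$ if $M'_s\models\varphi$ for some $I$-modification $M'$ of $M$. Variables denote sets of pointed models, and $M_s\models@_\alpha Z$ if $\alpha$ names a state $t$ with $M_t\in Z$. The binders take least and greatest fixed points in the lattice of all sets of pointed models.

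Variables are thus *anchored*: they occur only in the form $@_\alpha Z$. We will anchor recursions using Bekić's principle [2].

**Lemma 2.5.** Let $\Phi$ be monotone on the subsets of $\Omega$, let $Q\subseteq\Omega$, and let $\eta\in\{\mu,\nu\}$. For $Y\subseteq Q$ put

$$ext(Y)=\eta X.\big((\Phi(X)\setminus Q)\cup Y\big),\qquad \Phi_Q(Y)=\Phi(ext(Y))\cap Q.$$

Then $\eta\Phi=ext(\eta\Phi_Q)$, and hence $\eta\Phi\cap Q=\eta\Phi_Q$.

*Proof.* We treat $\mu$; the other case is dual. The set $ext(\mu\Phi_Q)$ is a fixed point of $\Phi$, so it contains $\mu\Phi$. Conversely, let $Y=\mu\Phi\cap Q$. Then $ext(Y)\subseteq\mu\Phi$, so $\Phi_Q(Y)\subseteq Y$. Hence $\mu\Phi_Q\subseteq Y$ and $ext(\mu\Phi_Q)\subseteq\mu\Phi$. ∎

## 3 Dynamic MAS Through the Lens of QLAMB

### 3.1 Synthesis

**Definition 3.1.** Given $M_s$, a finite set $I$ of nominals and a goal $\varphi$, the *modification synthesis problem* is to decide whether $M_s\models\langle I\rangle\varphi$ and, if so, to produce a witnessing update sequence.

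When $I$ names every state, this is the unbounded problem raised in [9]. A smaller $I$ protects the rest of the system.

QLAMB can also speak about systems that are only partly known. Validity of $\psi\to\langle I\rangle\varphi$ says that every system meeting $\psi$ can be repaired at $I$. The formula $\langle I\rangle\neg\langle J\rangle\neg\varphi$ asks for a repair that survives all later tampering at $J$.

### 3.2 Self-Amending Systems

**Definition 3.2.** A *constitution* consists of a finite set of nominals, called *sessions*. Each session $\alpha$ has an agent $i_\alpha$ and a finite set of *articles* $(\theta,I,\theta')$, where $\theta,\theta'\in\mathsf{HATL}$ and $I$ is a finite set of nominals.

A *position* is a pointed model in which the sessions name distinct states. A *self-amending system* is a constitution with an initial position. A round from position $K_t$ has two steps.

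1. If $t$ is the session $\alpha$, then $i_\alpha$ may pick an article with $K_t\models\theta$ and replace $K$ by any $I$-modification $K'$ with $K'_t\models\theta'$. Otherwise, or if she declines, $K'=K$.
2. The agents see $K'$ and simultaneously choose a profile $A$. The next position is $K'$ pointed at the $A$-successor of $t$.

We write $K_t\Vdash\varphi$ for truth of an HATL formula in this game. Atoms are read in the current position, and $@_\alpha$ moves the point within the current model. Coalitions use perfect-recall strategies that choose both amendments and actions.

The game is infinite, and can be infinitely branching. Amendments are permanent, and play can enter the states they create. They can also change which articles apply, since preconditions read the amended model.

**Example 3.3.** At its annual meeting, a department (agent 1) may rewrite stage $\gamma$ of a selection procedure, provided that a candidate (agent 3) can still force a hearing. This is the article $(\top,\{\gamma\},@_\gamma\langle\!\langle3\rangle\!\rangle\mathsf F\,hearing)$. At another session the senate (agent 2) may rewrite the appeal stage. Then $\langle\!\langle2\rangle\!\rangle\mathsf G\neg unfair$ says that the senate can keep the procedure fair, whatever subprocedures the department invents.

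**Proposition 3.4.** From a constitution and $\varphi\in\mathsf{HATL}$ one can compute a QLAMB sentence $\varphi^*$ such that $K_t\Vdash\varphi$ iff $K_t\models\varphi^*$, for every position $K_t$.

*Proof.* Let $ses$ be the disjunction of the sessions. With the first disjunction ranging over the articles of $\alpha$, put

$$Am_\alpha\psi=\psi\vee\bigvee\big(\theta\wedge\langle I\rangle(\theta'\wedge\psi)\big),$$
$$Next_C\,\psi=(\neg ses\wedge\langle\!\langle C\rangle\!\rangle\mathsf X\psi)\vee\bigvee_{i_\alpha\in C}(\alpha\wedge Am_\alpha\langle\!\langle C\rangle\!\rangle\mathsf X\psi)\vee\bigvee_{i_\alpha\notin C}(\alpha\wedge\neg Am_\alpha\neg\langle\!\langle C\rangle\!\rangle\mathsf X\psi).$$

Then $Next_C\,\psi$ says that $C$ can force $\psi$ in one round. The translation preserves atoms, commutes with Booleans and $@$, and sends $\langle\!\langle C\rangle\!\rangle\mathsf X\psi$ to $Next_C\,\psi^*$.

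For fixed $C$, the game is a turn-based game between $C$ and its opponents. So the positions winning for $\psi\,\mathsf O\,\chi$ form the fixed point $\eta\Phi$ of $\Phi(X)=\chi^*\vee(\psi^*\wedge Next_C X)$, where $\eta=\mu$ for $\mathsf U$ and $\eta=\nu$ for $\mathsf W$.

Apply Lemma 2.5, with $Q$ the set of positions whose point is a session. Outside $Q$ the model does not change. Hence $ext(Z)$ is defined by

$$Out(Z)=\langle\!\langle C\rangle\!\rangle(\neg ses\wedge\psi^*)\ \mathsf O\ \Big((\neg ses\wedge\chi^*)\vee\bigvee_{\alpha\text{ a session}}(\alpha\wedge@_\alpha Z)\Big).$$

The required translation is therefore $Out(\zeta)$, where

$$\zeta=\eta Z.\ ses\wedge\big(\chi^*\vee(\psi^*\wedge Next_C\,Out(Z))\big).$$

The variable is anchored and positive. Positions are closed under modifications, so other pointed models do not affect these fixed points on positions. ∎

## 4 Expressivity

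Fix finite sets $N\subseteq Nom$ and $P\subseteq Prop$ containing all symbols of the formulas and sets $I$ under discussion.

A *port* is a state with a name in $N$. All other states are *interior*, and are defined by $\mathsf{in}=\bigwedge_{\alpha\in N}\neg\alpha$. We identify a port with its set of $N$-names. The *pattern* of a model is its set of ports, which is a family of disjoint non-empty subsets of $N$. A set $Y$ of ports also stands for the disjunction of their names.

### 4.1 Local Formulas and Summaries

*Local formulas* stop looking when they reach a port:

$$b::=\top\mid\alpha\mid\mathsf{in}\wedge p\mid\neg b\mid b\wedge b\mid\mathsf{in}\wedge\langle\!\langle C\rangle\!\rangle\mathsf Xb\mid\langle\!\langle C\rangle\!\rangle(\mathsf{in}\wedge b)\,\mathsf O\,b\qquad(\alpha\in N,\ p\in P).$$

**Lemma 4.1.** Let $f$ map a set $X$ of states of one model into another model, preserving $N$-names. Suppose that every interior $s\in X$ agrees with $f(s)$ on $P$, has all its successors in $X$, and satisfies $f(\tau(s,A))=\tau(f(s),A)$ for all $A$. Then each $s\in X$ satisfies the same local formulas as $f(s)$.

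*Proof.* We use induction on the formula. At a port, the propositional and $\mathsf X$ clauses are false, and the $\mathsf O$ clause has the value of its right argument. At an interior state, $f$ matches successors profile by profile. This settles $\mathsf X$, and also $\mathsf O$ by a further induction on the finite approximants of the fixed point. ∎

Two consequences will be used repeatedly.

- **(L1)** The truth of a local formula at a port can be computed from the port's $N$-names.
- **(L2)** Old states keep their local formulas in every $N$-modification. This covers every update whose nominals lie in $N$.

**Lemma 4.2.** Given a pattern $\Pi$ and a local formula $b$ with $m$ distinct subformulas, we can decide in time $2^{\mathrm{poly}(m+|N|)}$ whether $b$ holds somewhere in a model with pattern $\Pi$. If it does, we can construct such a pointed model in the same time.

*Proof.* Consider $D$-branching trees whose nodes carry propositions of $b$ and at most one member of $\Pi$. The standard construction [15] gives an alternating Büchi automaton with $O(m)$ states accepting the trees whose root satisfies $b$. Its states are the subformulas and their negations. It reads $\langle\!\langle C\rangle\!\rangle\mathsf X$ as a positive Boolean combination of directions, and unfolds $\mathsf O$ once per step. It rejects branches trapped in a $\mathsf U$-formula or a negated $\mathsf W$-formula.

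Emptiness of such automata is decidable in exponential time. In the non-empty case, one also obtains a finite structure whose unravelling is accepted [20, 25].

A model of $b$ with pattern $\Pi$ unravels to an accepted tree. Conversely, take the finite structure, merge states carrying the same member of $\Pi$, and add any missing ports. Give the ports self-loops, and the interior states fresh names outside $N$. The proof of Lemma 4.1 does not use uniqueness of names, so it applies to the merging map and $b$ stays true. ∎

A pattern $\Pi'$ *extends* $\Pi$ if it arises by adding singletons of names unused in $\Pi$. Given $I\subseteq N$, a port of $\Pi'$ is *open* if it is new or meets $I$.

**Lemma 4.3 (Gluing).** Let $K$ have pattern $\Pi$, and let $\Pi'$ extend $\Pi$. For each open port $k$, choose a valuation of $P$ and, for each $A\in D$, a pointed model $W^{k,A}$ with pattern $\Pi'$.

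Then $K$ has an $I$-modification with pattern $\Pi'$ in which each open $k$ has the chosen valuation, and $\tau(k,A)$ satisfies the same local formulas as the point of $W^{k,A}$. Apart from fresh auxiliary names, the update sequence depends only on $\Pi$, $I$ and the chosen data.

*Proof.* Create the new ports and a disjoint copy of the interior of each $W^{k,A}$, using fresh names outside $N$. Let $f^{k,A}$ send interior states to their copies and each port to the identically named port. Give each copy the $P$-valuation of its original, and arrows according to $f^{k,A}$. Set the valuations of the open ports, and send the $A$-arrow of $k$ to the image of the point of $W^{k,A}$. Lemma 4.1 applies to each $f^{k,A}$. ∎

**Definition 4.4.** Let $B\supseteq N$ be a finite set of local formulas. A *$B$-type* is a truth assignment to $B$, also read as a conjunction of literals. The *$B$-summary* of a model lists its pattern, the $P$-valuation of each port $k$, and the $B$-type of each $\tau(k,A)$. We call every list of this shape a summary, whether or not some model has it.

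Write $\sigma\to_I\sigma'$ if:

- the pattern of $\sigma'$ extends that of $\sigma$;
- the summaries agree at all ports that are not open;
- every type listed by $\sigma'$ at an open port is satisfiable in a model with the pattern of $\sigma'$.

This relation is decidable by Lemma 4.2.

**Lemma 4.5.** If $K$ has summary $\sigma$, then the summaries of its $I$-modifications are exactly the $\sigma'$ with $\sigma\to_I\sigma'$.

*Proof.* The conditions are necessary by Definition 2.3 and (L2). For sufficiency, apply Lemma 4.3 to witnesses for the types. By (L2), the entries at the other ports do not change. ∎

### 4.2 Cutting Plays at Ports

A *question* about a model asks whether $\tau(k,A)$ satisfies $u$, for a port $k$, a profile $A$ and a local formula $u$.

**Lemma 4.6.** Given the pattern of $M$ and local formulas $b,c$, we can compute a local formula equivalent throughout $M$ to $\langle\!\langle C\rangle\!\rangle\mathsf Xb$, or to $\langle\!\langle C\rangle\!\rangle b\,\mathsf O\,c$, by asking $O(|N|^2)$ questions.

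*Proof.* Asking about $b$ for all $k$ and $A$ determines the set $Y$ of ports in $Pre_C([\![b]\!])$. For $\mathsf X$, return $(\mathsf{in}\wedge\langle\!\langle C\rangle\!\rangle\mathsf Xb)\vee Y$.

For $\mathsf O$, apply Lemma 2.5 to $\Phi(X)=[\![c]\!]\cup([\![b]\!]\cap Pre_C(X))$, with $Q$ the set of ports. Then $ext(Y)$ is defined by the local formula

$$u_Y=\langle\!\langle C\rangle\!\rangle(\mathsf{in}\wedge b)\ \mathsf O\ \big((\mathsf{in}\wedge c)\vee Y\big).$$

The values of $b$ and $c$ at ports are known by (L1). So asking about $u_Y$ for all $k$ and $A$ determines $\Phi_Q(Y)$. Iterate $\Phi_Q$ exactly $|N|$ times, starting from $\emptyset$ for $\mathsf U$ and from $Q$ for $\mathsf W$. Since $|Q|\le|N|$, this reaches the required fixed point $Y^*$. Return $u_{Y^*}$. ∎

### 4.3 The Collapse

**Theorem 4.7.** From every QLAMB sentence one can compute an ALAMB formula that is true in exactly the same pointed models. Hence ALAMB, LAMB and QLAMB are equally expressive.

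*Proof.* The *depth* of a formula is its nesting depth of strategic operators, including those inside substitutions. Let $\varphi$ have depth $d$.

Put $B_0=N\cup\{\mathsf{in}\wedge p:p\in P\}$. Obtain $B_{e+1}$ from $B_e$ by adding all formulas

$$\mathsf{in}\wedge\langle\!\langle C\rangle\!\rangle\mathsf Xb\qquad\text{and}\qquad\langle\!\langle C\rangle\!\rangle(\mathsf{in}\wedge b)\,\mathsf O\,c,$$

where $b$ and $c$ are disjunctions of distinct $B_e$-types. Each $B_e$ is finite. Below, $\sigma(M)$ is the $B_d$-summary of $M$.

A *table of level* $e\le d$ assigns to each summary $\sigma$ a Boolean combination $b_\sigma$ of $B_e$. It *represents* the set $\{M_s:M_s\models b_{\sigma(M)}\}$.

**Claim.** Given tables of level $d$ for the free variables of a subformula of depth $e$, we can compute a table of level $e$ representing that subformula.

We argue by induction. In each case, $b_\sigma$ is the entry already computed for the argument.

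*Atoms and Booleans.* The entry for $\alpha$ is $\alpha$. The entry for $p$ is $(\mathsf{in}\wedge p)\vee Y$, where $Y$ contains the ports at which $\sigma$ makes $p$ true. Booleans act entrywise.

*The formulas $@_\alpha\psi$ and $@_\alpha Z$.* The entry is $\top$ if $\alpha$ belongs to a port of $\sigma$ at which $b_\sigma$ holds, and $\bot$ otherwise. This is computable by (L1).

*Strategic operators.* Run Lemma 4.6 on the entries of the arguments, which are Boolean combinations of $B_{e-1}$. After propositional rewriting, the formulas it asks about and the formula it returns are Boolean combinations of $B_e$. Since $e\le d$, the summary answers every question.

*Updates.* A constant update $\pi$ determines the new summary $\sigma^\pi$ from $\sigma$. Indeed, an arrow that it creates or redirects ends at a port, whose type is known by (L1). All other successors keep their types by (L2). Again by (L2), the entry is $b_{\sigma^\pi}$. General substitutions reduce to this case by (1).

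*Quantifiers.* By Lemma 4.5 and (L2), the entry for $\langle I\rangle\psi$ is

$$\bigvee_{\sigma\to_I\sigma'}b_{\sigma'}.$$

The level does not increase.

*Fixed points.* Let $n$ be the number of pairs consisting of a summary and a $B_d$-type. These pairs partition the pointed models into at most $n$ classes. Every set represented by a table is a union of classes.

For $\mu Z.\psi$, start with the constant table $\bot$ and apply the induction hypothesis for $\psi$ repeatedly. The represented sets are the finite approximants of the fixed point. They form an increasing chain of unions of classes, so they stabilise within $n$ steps. The $n$-th table has level $e$ and represents the least fixed point. For $\nu$, start with $\top$. This proves the claim.

It remains to define each summary in ALAMB. The pattern is described by formulas $@_\alpha\beta$ and their negations, including the case $\alpha=\beta$. Port valuations are described using $@_\alpha p$.

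For successor types, let $\rho$ be the sequence of all updates $\alpha\xrightarrow{A'}\alpha$ with $A'\ne A$. If $\alpha$ is defined and $b$ is local, then

$$@_\alpha[\rho]\big((b\wedge\mathsf{AX}b)\vee(\neg b\wedge\mathsf{EX}b)\big)\tag{2}$$

holds iff the $A$-successor $t$ of $\alpha$ satisfies $b$. To see this, note that $\rho$ preserves $b$ everywhere by (L2). Afterwards the successors of $\alpha$ are $t$ and possibly $\alpha$ itself. If $b$ holds at $\alpha$, then $\mathsf{AX}b$ tests $t$. Otherwise $\mathsf{EX}b$ does.

So an ALAMB formula $\delta_\sigma$ says that the model has summary $\sigma$. Using the table for $\varphi$, we obtain $\varphi\equiv\bigvee_\sigma(\delta_\sigma\wedge b_\sigma)$. ∎

The proof gives a constructive solution to synthesis that is uniform in the model.

**Corollary 4.8.** From a QLAMB sentence $\varphi$ and a set $I$, one can compute finitely many ALAMB formulas $g_j$ and update sequences $\vec\pi_j$ such that:

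- $\langle I\rangle\varphi\equiv\bigvee_j g_j$;
- if $M_s\models g_j$, then $\vec\pi_j$, with its auxiliary names chosen fresh, yields an $I$-modification satisfying $\varphi$ at $s$.

For fixed $\varphi$ and $I$, model checking and synthesis take time linear in $|M|$.

*Proof.* Take the table for $\varphi$. For each pair $\sigma\to_I\sigma'$, use the guard $\delta_\sigma\wedge b_{\sigma'}$ and the update supplied by Lemmas 4.2 and 4.3. The summary of $M$, and the table entries, are evaluated by linear-time ATL model checking [1]. ∎

## 5 Satisfiability, Synthesis and Model Checking

The sets $B_d$ are very large. For tight bounds, we generate only the local formulas that are needed.

**Lemma 5.1.** There is a deterministic procedure that receives $\varphi\in\mathsf{LAMB}$, the pattern of a model $M$, and the $P$-valuations of its ports. It asks questions about $M$ and returns a local formula equivalent to $\varphi$ throughout $M$.

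Whatever answers it receives, its number of questions and its total number of distinct subformulas are at most $r=2^{O(|\varphi|)}\mathrm{poly}(|N|)$, and it runs in time polynomial in $r+|P|$. For $\varphi\in\mathsf{HATL}$, we can take $r$ polynomial in $|N|$ and the number of distinct subformulas of $\varphi$.

*Proof.* For a sequence $h$ of constant updates and a subformula $\psi$, we compute a local formula $b(h,\psi)$ equivalent to $\psi$ throughout the updated model $M^h$. The pattern and port valuations of $M^h$ are known. Atoms, Booleans and $@$ are treated as in Theorem 4.7, and strategic operators by Lemma 4.6.

Consider a question about $M^h$. If $h$ created or redirected the arrow concerned, (L1) answers it. Otherwise, by (L2), it is the same question about $M$.

For constant $\pi$, put $b(h,[\pi]\psi)=b(h\pi,\psi)$, which is correct by (L2). Use (1) for other substitutions, and return the formula for $\varphi$ and the empty sequence.

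Each subformula occurrence is visited with at most $2^{|\varphi|}$ sequences, and each visit adds $\mathrm{poly}(|N|)$ questions and subformulas. In HATL only the empty sequence occurs. ∎

### 5.1 Satisfiability and Synthesis

**Theorem 5.2.** Satisfiability and modification synthesis for LAMB are 2EXPTIME-complete. Synthesis is hard even when all states are writable. It is solvable in time $t\cdot|M|$, with an update of length at most $t$, where

$$t=2^{2^{O(|\varphi|)}\mathrm{poly}(|I|)}.$$

*Proof.* Let $N$ consist of $I$ and the nominals of $\varphi$, and let $P$ consist of the propositions of $\varphi$. We run Lemma 5.1 on an unknown $I$-modification of $M$.

Try every extension $\Pi'$ of the pattern of $M$, every valuation of the open ports, and every sequence of answers to questions about open ports. The other ports keep their valuations, and questions about them are answered in $M$. Accept a run with output $b$ if:

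1. $M_s\models b$; and
2. for each open $k$ and each $A$, the answers about $\tau(k,A)$ are jointly satisfiable in a model with pattern $\Pi'$.

If a successful modification exists, its true answers give an accepting run, by (L2). Conversely, take an accepting run. Lemmas 4.2 and 4.3 construct a modification $M'$ in which all its answers are true. Then $b$ is equivalent to $\varphi$ in $M'$, and $M'_s\models b$ by (L2).

The number of runs, the cost of each satisfiability test and the size of each witness are at most $2^{\mathrm{poly}(r)}$. Evaluating local formulas in $M$ is linear in $|M|$. This gives the stated bounds.

For satisfiability, take a fresh nominal $\gamma$, and let $N$ be the nominals of $@_\gamma\varphi$. For each pattern $\Pi$ in which $\gamma$ is defined, let $K^\Pi$ consist of those ports alone, with self-loops. Names outside $N$ do not affect $@_\gamma\varphi$. Once superfluous names are dropped, every model with pattern $\Pi$ is an $N$-modification of $K^\Pi$. So $\varphi$ is satisfiable iff $\langle N\rangle@_\gamma\varphi$ holds in one of the exponentially many $K^\Pi$.

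The lower bounds are proved in Appendix A.1. ∎

### 5.2 Self-Amending Systems

**Theorem 5.3.** Deciding $M_s\Vdash\varphi$, for a self-amending system and $\varphi\in\mathsf{HATL}$, is 2EXPTIME-complete. It takes time $2^{2^{\mathrm{poly}(n)}}\cdot|M|$, where $n$ is the size of $\varphi$ and the constitution. Hardness holds already for formulas $\langle\!\langle1\rangle\!\rangle\mathsf G\neg@_\rho p$.

*Proof.* Let $N$ and $P$ consist of the symbols of $\varphi$ and the constitution.

*Verdicts.* A *verdict* $v$ assigns a set of sessions to each strategic subformula of $\varphi$. Define $\psi^v\in\mathsf{HATL}$ by preserving atoms, commuting with Booleans and $@$, and putting

$$(\langle\!\langle C\rangle\!\rangle\mathsf X\psi)^v=(\neg ses\wedge\langle\!\langle C\rangle\!\rangle\mathsf X\psi^v)\vee Y,$$
$$(\langle\!\langle C\rangle\!\rangle\psi\,\mathsf O\,\chi)^v=\langle\!\langle C\rangle\!\rangle(\neg ses\wedge\psi^v)\ \mathsf O\ \big((\neg ses\wedge\chi^v)\vee Y\big).$$

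Here $Y$ is the disjunction of the sessions that $v$ assigns to the subformula being translated. Each $\psi^v$ has polynomially many distinct subformulas.

The *true verdict* of $K$ lists the sessions at which each strategic subformula holds in the game. For this verdict, the proof of Proposition 3.4 shows that $K_t\Vdash\psi$ iff $K_t\models\psi^v$.

*Summaries.* Call the following formulas *tests*: all conditions in articles, and all $\psi^v$ and $\langle\!\langle C\rangle\!\rangle\mathsf X\psi^v$, for subformulas $\psi$, verdicts $v$ and coalitions $C$.

Let $B$ consist of $N$ and every formula that Lemma 5.1 asks about on a test, for any pattern, port valuations and answers. There are exponentially many such runs, each of polynomial length. So $B$ has exponential size, and there are doubly exponentially many $B$-summaries. Lemma 4.2 computes all the required relations $\to_I$ in doubly exponential time.

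A summary answers all questions in these runs. By (L1), it therefore determines every test at every port.

*Computing the true verdict.* We compute it as a function $v_\sigma$ of the summary, one strategic subformula at a time, from the inside out. Only summaries whose sessions name distinct ports are considered.

For $\langle\!\langle C\rangle\!\rangle\mathsf X\psi$, we evaluate $Next_C$ at each session. By Lemma 4.5, its value is a Boolean combination of values of tests at that session. These tests are the preconditions in $\sigma$, and the postconditions and $\langle\!\langle C\rangle\!\rangle\mathsf X\psi^{v_{\sigma'}}$ in summaries $\sigma'$ with $\sigma'=\sigma$ or $\sigma\to_I\sigma'$.

For $\langle\!\langle C\rangle\!\rangle\psi\,\mathsf O\,\chi$, we iterate the operator defining $\zeta$ in Proposition 3.4. Each approximant is represented by a set of pairs consisting of a summary and a session. In a model with summary $\sigma'$, the formula $Out(Z)$ is then equivalent to $(\langle\!\langle C\rangle\!\rangle\psi\,\mathsf O\,\chi)^v$. Here $v$ agrees with $v_{\sigma'}$ on proper subformulas, and assigns the current approximant to the formula itself.

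Thus the next approximant can be computed as in the $\mathsf X$ case, and is again represented by a set of pairs. The number of pairs bounds the number of iterations needed.

So far we have not used $M$. Finally, compute its summary $\sigma$ and evaluate $\varphi^{v_\sigma}$ at $s$. The lower bound is proved in Appendix A.2. ∎

### 5.3 Limits

**Proposition 5.4.** Model checking and satisfiability for QLAMB are decidable. Neither is elementary, even without fixed points.

Decidability follows from Theorems 4.7 and 5.2 and Corollary 4.8. The lower bound is proved in Appendix A.3. It also shows that the translation of Theorem 4.7 cannot be computed in elementary time.

QLAMB anchors its variables and lists the places where its quantifiers write. The next theorem, proved in Appendix A.4, shows the role of these restrictions. Let $\blacksquare\chi$ mean that $[\pi]\chi$ holds for every single update $\pi$, wherever it is applied.

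**Theorem 5.5.**

1. If QLAMB is extended with unanchored variables $Z$, model checking is undecidable.
2. Satisfiability of $\psi\wedge\blacksquare\chi$ is undecidable for ATL formulas $\psi,\chi$.

So we can decide whether every model of $\psi$ is repairable by arbitrarily many updates at listed names. We cannot decide whether every model of $\psi$ is repairable by one update at a place of our choice.

## 6 Related Work

**Strategic reasoning.** Catta, Galimullin and Mittelmann [5] study agents who permanently add or remove edges during play. Galimullin, Grosinger and Mittelmann [10] study the granting and revoking of actions. Both can modify anywhere in a fixed set of states. We restrict where existing states are overwritten, but allow unlimited growth.

Games with node creation can be undecidable [11]. The closest positive result we know is Kaiser's [14], for games in which players apply separated rewriting rules from a finite list, with winning conditions based on monadic second-order logic. Our amendments range over all finite modifications meeting a logical condition, and the agents also play inside the structure they build.

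**Composition and nominals.** Replacing part of a graph by finite information about its interface is an old idea [7]. The closest technical antecedent is the decomposition theorem of Bojańczyk, Dittmann and Kreutzer [3] for the modal $\mu$-calculus. Our local formulas play the role of their formulas with marked interface nodes, and repair bounds independent of the model belong to this tradition. We add the effective treatment of nested modification quantifiers and of fixed points over changing models, the definition of summaries by arrow updates, and the tight bounds.

Guessing information at named states is standard in hybrid logic [21]. Our Turing machine encodings follow the address-comparison method of [24], also used for hybrid branching-time logics [26].

**Quantifying over change.** Quantifier elimination and uniform synthesis are known for epistemic action models [13] and arrow update models [8]. Related elimination results hold for refinement quantifiers [4] and for the adjuncts of spatial logics [17]. These results inspired Corollary 4.8, but concern different operations. Theorem 5.5(2) is in the spirit of the undecidability of sabotage modal logic [16].

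## 7 Discussion & Conclusion

Arbitrary modifications at listed states, even when nested and iterated through those states, express no more than finitely many arrow redirections. This answers the questions of [9] on satisfiability, unbounded synthesis and the power of ALAMB. It also gives an optimal verification procedure for systems whose agents keep enlarging their own game at designated sessions.

Several questions remain. We have not treated ATL\* or equilibrium objectives. For these, the priority-tracking formulas of [3] may be the right replacement for local formulas. Our repairs are bounded but need not be cheapest, since copying part of a system can cost more than pointing into it. Finally, our proofs use perfect information and a fixed action set, and we do not know how far either assumption can be relaxed.

## Technical Appendix

Alternating exponential space equals 2EXPTIME [6]. Fix an alternating machine for a 2EXPTIME-hard language that alternates strictly and halts on all branches, and let halting configurations repeat. Acceptance then has the following form.

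Configurations are strings of length $2^n$ over a fixed alphabet, with $n$ polynomial in the input length. The initial one consists of fewer than $n$ given symbols followed by blanks, and is not rejecting. Players $\exists$ and $\forall$ alternately choose a bit $j$, with $\exists$ first. Each cell of the next configuration is $\delta_j(w)$, where $w$ is the current three-cell window around it, padded with $\#$ at the ends. The input is accepted iff $\exists$ can prevent a rejecting symbol from ever appearing.

We also use the following notation. A state is *closed* if it satisfies $cl=\mathsf{AX}\,\mathsf{AG}\,\mathsf{in}$. Put

$$\exists\alpha.\psi=\langle\{\alpha\}\rangle(@_\alpha cl\wedge\psi),$$

and let $\forall\alpha$ be its dual. An $\{\alpha\}$-modification does not change the submodel generated by a closed state other than $\alpha$. Successors of closed states are closed and interior.

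### A.1 Hardness for Theorem 5.2

A state carries an address $x^1,\dots,x^n$, a window, a bit $c$ and a flag $turn$. Let $last$ say that the address is $2^n-1$, and let $mid_g$ say that the middle symbol is $g$. Take the conjunction of the following conditions.

1. The root satisfies $\alpha\wedge\neg turn$ and has address $0$. On every path, the first $2^n$ middle symbols spell the initial configuration. This is expressed by nested $\mathsf{AX}$ operators followed by one until formula for the blanks.
2. Every reachable state has exactly one window, with no rejecting symbol and with the correct padding at the two extreme addresses. Its successors have the next address modulo $2^n$.
3. At reachable states without $last$, all successors have an overlapping window and the same $c$ and $turn$. At those with $last$, all successors have the opposite $turn$. Also $\mathsf{AG}(last\wedge turn\to\mathsf{EX}c\wedge\mathsf{EX}\neg c)$.
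4. With $same=\bigwedge_i(x^i\leftrightarrow@_\alpha y^i)$ and $next_w=(\neg c\to mid_{\delta_0(w)})\wedge(c\to mid_{\delta_1(w)})$,

$$\mathsf{AG}\bigwedge_w\Big(w\to[y^1_\alpha:=x^1]\cdots[y^n_\alpha:=x^n]\,\mathsf{AX}\,\mathsf A\big(\neg same\ \mathsf U\ (same\wedge next_w)\big)\Big).$$

The formula has polynomial size. Condition 4 stores the current address and checks its next occurrence on every path. Hence every path spells a play without a rejecting symbol, in which $c$ records the bit that produced each configuration. Both bits are available whenever $\forall$ moves. So a model yields a winning strategy for $\exists$.

Conversely, a positional winning strategy yields a finite model whose states are tuples (configuration, $c$, $turn$, address). Each state has at most two successors, so $|D|\ge2$ suffices. Give each state one name, with $\alpha$ at the root. This model is an $\{\alpha\}$-modification of a one-state model named $\alpha$. Thus both problems are 2EXPTIME-hard. ∎

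### A.2 Hardness for Theorem 5.3

The initial model has a cycle of six sessions, starting at the first:

$$pick_0,\ write_0,\ check_0,\ pick_1,\ write_1,\ check_1 .$$

All profiles follow the cycle. Outside it lie four further ports $\kappa_0,\kappa_1,\beta,\rho$.

A state *encodes* a string as follows. Order the alphabet. Cell $a$ holds the least symbol carried by a reachable state with address $a$, or a blank if there is none. Every string is encoded by a closed state followed by a chain.

Initially $\kappa_0$ and $\kappa_1$ are closed, and $\kappa_0$ encodes the initial configuration. A chain of polynomial length suffices, since blank is the default. The proposition $err$ is false at $\rho$.

The port $\rho$ stores an address in $y^1,\dots,y^n$. The contents of that cell and its neighbours in $\kappa_j$ are expressible in polynomial-size HATL. We use Boolean combinations of formulas $@_{\kappa_j}\mathsf{EF}(g\wedge\xi)$, where $\xi$ compares the current address with the bits $@_\rho y^i$.

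Each session has one article, with precondition $\top$.

- At $pick_j$, agent $j+1$ may modify $\{\beta\}$ freely, thereby choosing the bit $@_\beta c$.
- At $write_j$, agent 1 may modify $\{\kappa_{1-j}\}$, subject to $@_{\kappa_{1-j}}cl$.
- At $check_j$, agent 2 may modify $\{\rho\}$, subject to the following postcondition. At the stored address, the symbol in $\kappa_{1-j}$ is rejecting, or differs from the symbol prescribed by the chosen bit and the window in $\kappa_j$.

The cycle never changes. Since both $\kappa_j$ stay closed, each string changes only when its own port is rewritten.

Agent 2 can amend $\rho$, and so set $err$, exactly when the new string is not the correct successor or contains a rejecting symbol. Therefore $\langle\!\langle1\rangle\!\rangle\mathsf G\neg@_\rho err$ holds in the game iff $\exists$ wins. ∎

### A.3 Hardness for Proposition 5.4

Let $T_0=\{0,1\}$ and $T_{i+1}=2^{T_i}$. Consider sentences with variables ranging over these sets, with types written in unary. Atoms are $0\in y$ and $1\in y$ for $y$ of type 1, and $x\in y$ for variables of consecutive types. Truth of such sentences is not elementary [18, 22].

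Rename the bound variables apart. Use one nominal for each variable and an auxiliary nominal $z_i$ for each type. We work in any model where these name distinct states.

Put $val_0(s)=1$ iff $p$ holds at $s$, and

$$val_{i+1}(s)=\{val_i(t):t\text{ is reachable from }s\text{ and satisfies }m_i\}.$$

Every element of $T_i$ is the value of the root of a finite structure that uses only markers $m_j$ with $j<i$. For the induction step, take an unmarked chain with branches into structures for the members, and mark their roots with the next marker. So $\exists x$ can give $x$ any value, while preserving the values of the other closed states.

Define

$$Eq_0(\alpha)=(p\leftrightarrow@_\alpha p),\qquad Has_i(\alpha)=\mathsf{EF}(m_i\wedge Eq_i(\alpha)),$$
$$Eq_{i+1}(\alpha)=\forall z_i.\big(Has_i(z_i)\leftrightarrow@_\alpha Has_i(z_i)\big).$$

Suppose that $s$ and $\alpha$ are closed and are not among $z_0,\dots,z_{i-1}$. By simultaneous induction, $Eq_i(\alpha)$ holds at $s$ iff $val_i(s)=val_i(\alpha)$, and $Has_i(\alpha)$ holds at $s$ iff $val_i(\alpha)\in val_{i+1}(s)$. The step for $Eq_{i+1}$ is extensionality, since rewriting $z_i$ preserves both values being compared.

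Translate $x\in y$, for $x$ of type $i$, as $@_yHas_i(x)$. Translate $1\in y$ as $@_y\mathsf{EF}(m_0\wedge p)$, and $0\in y$ likewise with $\neg p$. Translate quantifiers by $\exists x$ and $\forall x$.

This exponential-time translation preserves truth in every model of the stated kind. It therefore reduces the problem to model checking. Conjoining the requirement that the nominals name distinct states gives a reduction to satisfiability. ∎

### A.4 Proof of Theorem 5.5

**Part 1.** We use five distinct ports $\kappa_1,\kappa_2,\rho,\beta,\gamma$. A state has *height* $n$ if, on every path from it, $p$ first holds at position $n$. Put

$$Step_{\beta,\gamma}(\psi)=(p\wedge@_\beta p)\vee\big(\neg p\wedge@_\beta\neg p\wedge\exists\gamma.(\mathsf{AX}\psi\wedge@_\beta\mathsf{AX}\psi)\big),$$
$$Same=\mu Z.\,Step_{\beta,\gamma}(Step_{\gamma,\beta}(Z)).$$

Call a pointed model *$\beta$-good* if its point and $\beta$ are closed and the point is neither $\beta$ nor $\gamma$. For $n\le\omega$, say that $\psi$ *compares with $\beta$ below $n$* if, on $\beta$-good models, it holds exactly when the point and $\beta$ have a common height less than $n$. Define both notions symmetrically for $\gamma$.

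If $\psi$ compares with $\gamma$ below $n$, then $Step_{\beta,\gamma}(\psi)$ compares with $\beta$ below $1+n$. Indeed, $\exists\gamma$ can supply any height and preserves the two closed states. Their successors then give $\gamma$-good models. The symmetric statement also holds.

Thus the finite approximants of $Same$ compare with $\beta$ below $0,2,4,\dots$. Moreover, take all pointed models except the $\beta$-good ones without a common height. By the case $n=\omega$, this set is a pre-fixed point. Hence $Same$ compares with $\beta$ below $\omega$.

We now simulate a two-counter machine, whose halting problem is undecidable [19]. The counters are the heights of the closed ports $\kappa_1$ and $\kappa_2$, initially zero. The instruction label is stored at $\rho$. For an instruction labelled $q$, let

$$go(q')=[q_\rho:=\bot][q'_\rho:=\top]@_\rho Y.$$

Incrementing $\kappa$ and continuing at $q'$ is expressed by

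$$\exists\beta.\big(@_\kappa Same\wedge\exists\kappa.(@_\kappa(\neg p\wedge\mathsf{AX}\,Same)\wedge go(q'))\big).$$

Continuing at $q'$ if $\kappa$ is zero, and otherwise decrementing it and continuing at $q''$, is expressed by

$$(@_\kappa p\wedge go(q'))\vee\Big(@_\kappa\neg p\wedge\exists\beta.\big(@_\kappa\mathsf{AX}\,Same\wedge\exists\kappa.(@_\kappa Same\wedge go(q''))\big)\Big).$$

Let $\iota_q$ be the formula for instruction $q$. Every choice satisfying its guards gives the correct next counter values, and such a choice exists. So

$$\mu Y.\Big(@_\rho halt\vee\bigvee_q(@_\rho q\wedge\iota_q)\Big)$$

holds in the initial model iff the machine halts.

**Part 2.** It is undecidable whether a finite set of Wang tiles admits a doubly periodic tiling [12]. Give each state two parity bits. An *$h$-successor* differs in just the first bit, and a *$v$-successor* in just the second. The corresponding modalities $\Diamond_h,\Box_h,\Diamond_v,\Box_v$ are definable in ATL.

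Let $\psi$ say that every reachable state satisfies $\neg m$, carries exactly one tile, and has successors of both kinds, all with matching tiles. Let

$$\chi=\mathsf{AG}(\Diamond_h\Diamond_v m\to\Box_v\Box_h m).$$

A periodic tiling gives a torus with even side lengths. Let one profile move horizontally and all others vertically, and make $m$ false everywhere. A single update either leaves $m$ false everywhere, or makes it true at one state and changes nothing else. In both cases $\chi$ holds, in the second because the two moves commute.

Conversely, let $M_s\models\psi\wedge\blacksquare\chi$. Choose successor functions $h$ and $v$ of the two kinds on the reachable states. For a reachable $t$, set $m$ at $v(h(t))$, which has a name. This becomes the only reachable $m$-state, so $\chi$ gives $h(v(t))=v(h(t))$.

Since $M$ is finite, some $k\ge1$ satisfies $h^{2k}=h^k$ and $v^{2k}=v^k$. Placing the tile of $h^{k+i}v^{k+j}(s)$ at $(i,j)$ gives a tiling with period $k$ in both directions. ∎
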